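\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bep}{\bm{\varepsilon}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bLa}{\bm{\Lambda}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
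\newcommand{\IC}{\mathrm{IC}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\jh}{\hat{\jmath}}

\begin{document}

\title{Exact Consistency Thresholds for Marginal Likelihood Criteria under Adaptive Sampling: The Role of the Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the variable selection criteria of \citet{KKS15} remain consistent if the regressors may be chosen after earlier responses have been seen.
Suppose that the eigenvalues of the Gram matrix grow at rates between $n^\gamma$ and $n^\alpha$, that the true model has $p_*$ variables, and that the errors have variance $\sigma^2$ and Fisher information $\Ic\le\infty$.
Put $\kappa=1-1/(\sigma^2\Ic)$.
We obtain three results.
First, the two criteria that contain a log-determinant are consistent, under every such sampling rule and for almost every coefficient vector, if and only if $\kappa p_*(\alpha-\gamma)<\gamma$.
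Hence they tolerate all polynomial rates exactly when the errors are normal.
Second, the other three criteria and the BIC have a different exact threshold, which also depends on $\kappa$.
Third, at or beyond a threshold, a single sampling rule causes inconsistency for all coefficient vectors.
The errors need only a finite variance, and an extra logarithmic moment gives almost sure consistency.
\end{abstract}

\section{Introduction}

Ever since \citet{Aka74} and \citet{Sch78} introduced the AIC and the BIC, a basic question about an information criterion has been whether it finds the true model in large samples.
For linear regression with a fixed set of regressors, \citet{Nis84} answered this question for the classical criteria.
Later work, such as \citet{KKC12} and \citet{RRZ25}, lets the number of regressors grow.
Another line of work, including \citet{Pot89}, \citet{Wei92} and \citet{LL97}, lets the regressors depend on past responses, as they do in time series, feedback control and sequential experiments.
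The present paper belongs to the latter line.

\medskip
\citet{KKS15} derived five criteria by evaluating the predictive risk of the Bayesian marginal likelihood.
One of them is closely related to the residual information criterion of \citet{ST02}.
Their Theorem 1 states that all five are consistent in probability when the errors have a fourth moment and the design is nonrandom, with all eigenvalues of the Gram matrix of order $n$.
In that setting a redundant variable reduces the residual sum of squares by $O_p(1)$, so the size of the diverging penalty hardly matters.
Under adaptive sampling the reduction can be of order $\log n$, like the penalty.
Consistency is then decided by constants.

\medskip
Our approach is to compute these constants for Lebesgue almost every coefficient vector.
This is a natural standard for criteria built on a prior density, and for sampling rules chosen without knowledge of the coefficients.
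It improves the earlier theorem in three ways.
First, we allow every sampling rule under which the eigenvalues grow polynomially, and every error distribution with mean zero and finite variance.
The earlier theorem, for a design that grows by adding rows, is a special case, and under its assumptions we get almost sure consistency.
Second, our conditions on the growth rates are necessary as well as sufficient, boundary cases included.
Third, we identify the influence of the error distribution.
It enters only through the efficiency $1/(\sigma^2\Ic)$ of least squares.
As far as we know, an exact threshold of this kind has not been given before, even for the BIC.

\medskip
Section \ref{sec:gen} describes the framework, states the inequality on which the results rest, and compares it with related bounds.
Section \ref{sec:app} recalls the criteria and gives the two main theorems.
Section \ref{sec:num} evaluates the thresholds for some error distributions, and Section \ref{sec:dis} discusses what remains open.
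The proofs are in the appendices.

\section{General Framework}
\label{sec:gen}

\subsection{Regression under adaptive sampling}

Let $\omega=\{1,\dots,p_\omega\}$ index the regressors, where $p_\omega$ is fixed.
Every subset $j\subseteq\omega$ is a candidate model, and $p_j$ is its size.
The true model $j_*$ has size $p_*$, with $1\le p_*<p_\omega$.
Let $\Jc_+$ be the class of models containing $j_*$, and let $\Jc_-$ be the class of all other models.
We observe
\[
y_t=\bx_{*t}^\top\bbe+\ep_t,\qquad t=1,2,\dots,
\]
where $\bx_{*t}$ is the part of the regressor vector $\bx_t\in\mathbb{R}^{p_\omega}$ indexed by $j_*$, and $\bbe\in\mathbb{R}^{p_*}$ has no zero component.

A \emph{sampling rule} specifies each $\bx_t$ as a measurable function of $(\zeta,y_1,\dots,y_{t-1})$.
Here $\zeta$ is a random element, independent of the errors, that carries any exogenous variables and randomization.
Neither the functions nor the law of $\zeta$ depend on $\bbe$.
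We write $P_{\bbe}$ for the resulting probability.

\medskip
At sample size $n$, let $\bX_j$ be the design matrix of model $j$, and put
\[
\bG_j=\bX_j^\top\bX_j,\qquad \bH_j=\bX_j\bG_j^{-1}\bX_j^\top,\qquad Q_j=\bep^\top\bH_j\bep .
\]
The subscript $j_*$ is shortened to $*$, and $\lmin$ and $\lmax$ are the extreme eigenvalues of $\bG_\omega$.
For constants $0<\gamma\le\alpha<\infty$, we use the following assumptions.

\medskip
(B1) The $\ep_t$ are iid with mean $0$ and variance $\sigma^2\in(0,\infty)$.

\smallskip
(B2) $\displaystyle \liminf_{n\to\infty}\frac{\log\lmin}{\log n}\ge\gamma$ and $\displaystyle\limsup_{n\to\infty}\frac{\log\lmax}{\log n}\le\alpha$, $P_{\bbe}$-almost surely.

\smallskip
(B3) $E\{\ep_1^2\log(1+|\ep_1|)\}<\infty$.

\medskip\noindent
Assumption (B3) is used only for almost sure statements.

The Fisher information of the errors is
\begin{equation}
\label{eqn:fisher}
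\Ic=\sup_\varphi\frac{\{E\varphi'(\ep_1)\}^2}{E\varphi(\ep_1)^2},
\end{equation}
where $\varphi$ ranges over the continuously differentiable functions with compact support and $E\varphi(\ep_1)^2>0$.
By Theorem 4.2 in Chapter 4 of \citet{Hub81}, $\Ic<\infty$ if and only if $\ep_1$ has an absolutely continuous density $f$ whose score $\psi=-f'/f$ satisfies $E\psi(\ep_1)^2<\infty$, and then $\Ic=E\psi(\ep_1)^2$.
In that case $E\psi(\ep_1)=0$ and $E\{\ep_1\psi(\ep_1)\}=1$.
By the Cauchy--Schwarz inequality,
\[
\kappa=1-\frac{1}{\sigma^2\Ic}
\]
lies in $[0,1]$, and $\kappa=0$ exactly for normal errors.

\subsection{Proposed approach}

A model $j\in\Jc_+$ improves on the residual sum of squares of the true model by $Q_j-Q_*$.
We therefore need a precise upper bound for $Q_j$.
For $i\in j$, let $d_i=1/(\bG_j^{-1})_{ii}$, which is the squared distance of column $i$ from the span of the other columns of $\bX_j$.
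Define
\[
\Gamma_j^*=\log|\bG_*|-\sum_{i\in j_*}\log d_i,\qquad
\Gamma_j=\log\frac{|\bG_j|}{|\bG_*|}-\sum_{i\in j\setminus j_*}\log d_i .
\]
These measure the collinearity attached to the true and to the redundant variables, respectively.
They do not change when a column is rescaled, and they vanish for orthogonal columns.

\begin{prp}
\label{prp:Q}
Assume {\rm(B1)} and fix a sampling rule.
There is a Lebesgue null set $\Nc\subset\mathbb{R}^{p_*}$ such that, for every $\bbe\notin\Nc$ satisfying {\rm(B2)} and every $j\in\Jc_+$,
\begin{equation}
\label{eqn:Q}
Q_j/\sigma^2\le\Gamma_j+\kappa\,\Gamma_j^*+o_p(\log n).
\end{equation}
With $1$ in place of $\kappa$, no null set has to be removed.
Under {\rm(B3)}, the remainder in both statements is $o(\log n)$ almost surely.
\end{prp}

The factor $\kappa$ has an informal explanation.
A sampling rule can make a redundant variable look useful by aligning it with the current error of the least squares estimator.
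The rule does not know that error.
It can see only the difference between least squares and a more efficient estimator, and this accounts for at most a fraction $\kappa$ of the variance.
The proof, in Appendix \ref{sec:der}, rests on an exponential, sequential form of the van Trees inequality (Lemma \ref{lem:vT}).
It requires no bound on the leverage of single observations, and no regularity beyond (\ref{eqn:fisher}).

\subsection{Other results for adaptive designs}

\citet{LW82} showed that $Q_j=O(\log\lmax)$ almost surely for martingale difference errors with bounded conditional moments of some order above two.
We use their recursion for the quadratic form.
\citet{Pot89}, \citet{Wei92} and \citet{LL97} gave sufficient conditions for strongly consistent selection in stochastic regression, and the FIC of \citet{Wei92} has a log-determinant penalty.

Finite sample bounds for self-normalized forms such as $Q_j$ are given by \citet{APS11}, \citet{WWR23}, \citet{Jan26} and \citet{CQRZ26}.
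The second and third of these adapt to the spectrum of the Gram matrix, and our choice of a ridge matrix from a grid is in the same spirit.
\citet{KDLMW21} and \citet{Lat23} showed that adaptivity can force logarithmic losses.
The upper bounds just mentioned hold for each fixed $\bbe$ and do not contain the factor $\kappa$, which is the new feature of (\ref{eqn:Q}).

\medskip
The device of drawing $\bbe$ from a prior to obtain statements for almost every $\bbe$ under feedback goes back to \citet{Ste77} and \citet{RS84}, who characterized the consistency of least squares for normal errors.
Lower bounds on predictive loss outside small sets of parameters are due to \citet{Ris86} and, for nonstationary models, \citet{PP03}.
Lemma \ref{lem:vT} is a bound of that type for a weighted squared loss.
Its integration by parts is the one behind the van Trees inequality; see \citet{GL95}.

\section{Application to Variable Selection}
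\label{sec:app}

\subsection{Criteria}

Let $\RSS_j=\by^\top(\bI_n-\bH_j)\by$, $\hat\sigma_j^2=\RSS_j/n$ and $\tilde\sigma_j^2=\RSS_j/(n-p_j)$.
Let $\bW_j$ be a fixed positive definite matrix, so that $\sigma^2\bW_j$ is the prior covariance matrix in model $j$, and put $\bA_j=(\bI_n+\bX_j\bW_j\bX_j^\top)^{-1}$.
For uncorrelated errors, the criteria of \citet{KKS15} fall into two classes.

\bigskip\noindent
\textbf{[I] Criteria with a log-determinant.}
\begin{align*}
\IC_{\pi,1}(j)&=n\log(2\pi\hat\sigma_j^2)+\log|\bW_j\bG_j+\bI|+\frac{\by^\top\bA_j\by}{\hat\sigma_j^2}+\frac{2n}{n-p_j-2},\\
\IC_r(j)&=(n-p_j)\log(2\pi\tilde\sigma_j^2)+\log|\bG_j|+\frac{(n-p_j)^2}{n-p_j-2}.
\end{align*}
For this class, put $\mathrm{pen}(j)=\log|\bG_j|-\log|\bG_*|$.

\bigskip\noindent
\textbf{[II] Criteria with the penalty $p_j\log n$.}
\begin{align*}
\IC_{\pi,1}^*(j)&=n\log(2\pi\hat\sigma_j^2)+p_j\log n+2+\by^\top\bA_j\by/\hat\sigma_j^2,\\
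\IC_{\pi,2}(j)&=n\log(2\pi\hat\sigma_j^2)+p_j\log n+p_j,\\
\IC_r^*(j)&=(n-p_j)\log(2\pi\tilde\sigma_j^2)+p_j\log n+\frac{(n-p_j)^2}{n-p_j-2}.
\end{align*}
We include $\mathrm{BIC}(j)=n\log(2\pi\hat\sigma_j^2)+p_j\log n$ in this class, and put $\mathrm{pen}(j)=(p_j-p_*)\log n$.

\medskip
The next statement is deterministic. It lets us treat the members of a class together.

\begin{prp}
\label{prp:exp}
Consider a sequence of data sets $\by=\bX_*\bbe+\bep$ with $n\to\infty$, along which $\bbe$ is bounded, $\Vert\bep\Vert^2/n\to\sigma^2$, $Q_\omega=O(\log n)$, and $n^c\le\lmin\le\lmax\le n^C$ for some $c,C>0$.
Then each of the criteria satisfies
\begin{equation}
\label{eqn:exp}
\IC(j)-\IC(j_*)=\mathrm{pen}(j)-(Q_j-Q_*)/\sigma^2+o(\log n),\qquad j\in\Jc_+ .
\end{equation}
If $\bbe$ is the same throughout the sequence, then $\IC(j)-\IC(j_*)\to\infty$ for $j\in\Jc_-$.
\end{prp}

\subsection{Typical examples of the sampling rules}

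\noindent
\textbf{[1] Fixed designs.}
Assumption (A2) of \citet{KKS15} bounds every $|\bG_j/n|$ away from $0$ and $\infty$.
Applied to single columns it gives $\lmax=O(n)$, and applied to $\omega$ it then gives $\liminf\lmin/n>0$.
Thus (B2) holds with $\alpha=\gamma=1$.

\bigskip\noindent
\textbf{[2] Dynamic regression.}
The vector $\bx_t$ may contain lagged responses, exogenous inputs and feedback controls.
The eigenvalues then depend on $\bbe$, which is why (B2) is required only at the value of $\bbe$ under consideration.

\bigskip\noindent
\textbf{[3] Experiments with forced exploration.}
Suppose that the regressors are bounded, and that each vector of a fixed basis is used at least $cn^\gamma$ times in the first $n$ trials, for all large $n$.
The other trials may be assigned by any algorithm.
Then (B2) holds with $\alpha=1$.
In this example the theorems below tell how much exploration guarantees consistent selection.

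\subsection{Consistency of the criteria}

Let $\jh_n$ be a minimizer of the criterion over all subsets of $\omega$.
The conditions for the two classes are
\begin{align}
\kappa p_*(\alpha-\gamma)&<\gamma, \tag{C1}\label{eqn:C1}\\
(\kappa p_*+b-1)(\alpha-\gamma)&<b\qquad\text{for } b=1,\dots,p_\omega-p_*. \tag{C2}\label{eqn:C2}
\end{align}

\begin{thm}
\label{thm:suff}
Assume {\rm(B1)} and fix any sampling rule.
Take a criterion of class {\rm I} and assume {\rm(\ref{eqn:C1})}, or take one of class {\rm II} and assume {\rm(\ref{eqn:C2})}.
Then
\[
P_{\bbe}(\jh_n=j_*)\to1
\]
for every $\bbe$ that satisfies {\rm(B2)} and lies outside a Lebesgue null set.
Under {\rm(B3)}, for these $\bbe$, almost surely $\jh_n=j_*$ for all large $n$.
If the condition holds with $1$ in place of $\kappa$, the null set can be taken to be empty.
\end{thm}

When $\alpha=\gamma$, both conditions hold with $1$ in place of $\kappa$.
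By example [1], we recover Theorem 1 of \citet{KKS15} without the fourth moment.
The next theorem shows that the conditions cannot be weakened for any error distribution.

\begin{thm}
\label{thm:nec}
Assume {\rm(B1)}, and fix $j_*$ and $0<\gamma\le\alpha$.
If {\rm(\ref{eqn:C1})} fails, there are a sampling rule that satisfies {\rm(B2)} on every sample path and sample sizes $n_1<n_2<\cdots$ such that, for each criterion of class {\rm I} and every $\bbe$,
\[
P_{\bbe}(\jh_{n_r}=j_*)\le2^{-r}\qquad\text{whenever } r\ge\Vert\bbe\Vert .
\]
If {\rm(\ref{eqn:C2})} fails, the same is true for class {\rm II}.
When $\alpha\le1$, the regressors can be taken to be bounded.
\end{thm}

Theorems \ref{thm:suff} and \ref{thm:nec} are proved in Appendices \ref{sec:suff} and \ref{sec:nec}.

\begin{remark}
Condition (\ref{eqn:C1}) holds for all $0<\gamma\le\alpha$ if and only if $\kappa=0$.
So normality of the errors, which plays no part in consistency for the designs of example [1], is exactly what makes $\IC_{\pi,1}$ and $\IC_r$ consistent almost everywhere under all polynomial designs.
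This property can be lost when the log-determinant is replaced by $p_j\log n$.
If there are at least two redundant variables and $\alpha-\gamma\ge2$, then (\ref{eqn:C2}) fails even for normal errors.
\end{remark}

\begin{remark}
\label{rem:EB}
\citet{KKS15} recommend estimating the scale of $\bW_j$ by maximizing the marginal likelihood, and their Theorem 2 assumes that the estimate converges.
Theorem \ref{thm:suff} remains true for $\bW_j=\hat\tau_j\bI$, where $\hat\tau_j\ge0$ is this maximizer, with no such assumption.
See the end of Appendix \ref{subsec:exp}.
\end{remark}

\section{Numerical Values of the Thresholds}
\label{sec:num}

Let $\alpha=1$, as in example [3].
Then (\ref{eqn:C2}) reduces to its case $b=1$, and the two conditions read
\[
\gamma>\frac{\kappa p_*}{1+\kappa p_*}\quad\text{(class I)},\qquad
\gamma>1-\frac1{\max(1,\kappa p_*)}\quad\text{(class II)}.
\]
We have $\kappa=1-9/\pi^2$ for logistic errors, $\kappa=6/\{\nu(\nu+1)\}$ for $t_\nu$ errors with $\nu>2$, $\kappa=1/2$ for Laplace errors, and $\kappa=1$ for uniform errors.
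Table \ref{tab:thr} evaluates the formulas.

\begin{table}[htbp]
\centering
\caption{Critical values of $\gamma$ when $\alpha=1$.}
\label{tab:thr}
\begin{tabular}{lccccccc}
\toprule
&&\multicolumn{3}{c}{Class I}&\multicolumn{3}{c}{Class II}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
Errors&$\kappa$&$p_*=2$&$p_*=5$&$p_*=20$&$p_*=2$&$p_*=5$&$p_*=20$\\
\midrule
Normal&0&0&0&0&0&0&0\\
Logistic&0.088&0.150&0.306&0.638&0&0&0.433\\
$t_5$&0.200&0.286&0.500&0.800&0&0&0.750\\
Laplace&0.500&0.500&0.714&0.909&0&0.600&0.900\\
Uniform&1&0.667&0.833&0.952&0.500&0.800&0.950\\
\bottomrule
\end{tabular}
\end{table}

For $\alpha=1$, class II never needs more exploration than class I.
A mild departure from normality matters when the true model is large.
For instance, with logistic errors and $p_*=20$, exploration at the rate $\sqrt n$ does not guarantee consistency for class I, although it does for class II.

\section{Concluding Remarks}
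\label{sec:dis}

We have found the exact range of polynomial growth rates in which the five marginal likelihood criteria and the BIC are consistent under all sampling rules, for almost every coefficient vector.
The range depends on the errors only through $\sigma^2\Ic$.

\medskip
Theorem \ref{thm:nec} is a worst-case statement.
Its rule uses the error distribution and the set $j_*$, though not $\bbe$, and a particular algorithm may well give consistency beyond the thresholds.
We have also kept $p_\omega$ fixed and the errors iid.
The estimated error covariance matrix allowed in Theorem 2 of \citet{KKS15} is not covered, and we do not know the thresholds in that case.

\appendix

\section{Derivations of the Propositions}
\label{sec:der}

We begin with two lemmas on ridge regression.
Fix $j\in\Jc_+$.
Until the end of Appendix \ref{subsec:Q}, $\bx_t$ denotes the part of the regressor vector indexed by $j$.
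Put $\bG(t)=\sum_{s\le t}\bx_s\bx_s^\top$ and $\Vert\bv\Vert_{\bA}^2=\bv^\top\bA\bv$.
A subscript $*$ denotes the block indexed by $j_*$.

Let $\bLa\succeq\bI$ be a nonrandom diagonal matrix.
Let $\bxi\in\mathbb{R}^{p_j}$ be independent of everything else, with $\bxi_*$ standard normal and the other coordinates zero.
Define
\begin{gather*}
\bS_t=\bLa^{1/2}\bxi+\sum_{s\le t}\bx_s\ep_s,\qquad
R_t=\bS_t^\top\{\bLa+\bG(t)\}^{-1}\bS_t,\\
a_t=\bx_t^\top\{\bLa+\bG(t-1)\}^{-1}\bS_{t-1},\qquad
h_t=\bx_t^\top\{\bLa+\bG(t-1)\}^{-1}\bx_t,\qquad w_t=\frac1{1+h_t},\\
L_t=\sum_{s\le t}w_sa_s^2,\qquad B_t=\sum_{s\le t}w_sh_s,\qquad
\ell_t=\log\frac{|\bLa+\bG(t)|}{|\bLa|},\qquad
\ell_{*t}=\log\frac{|\bLa_*+\bG_*(t)|}{|\bLa_*|}.
\end{gather*}
The Sherman--Morrison formula gives the recursion of \citet{LW82},
\begin{equation}
\label{eqn:rec}
R_t=\Vert\bxi\Vert^2-L_t+\sum_{s\le t}w_sh_s\ep_s^2+2\sum_{s\le t}w_sa_s\ep_s .
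\end{equation}
Restricting $\bv$ to the coordinates $j_*$ in $\bx^\top\bA^{-1}\bx=\max_{\bv}(2\bv^\top\bx-\bv^\top\bA\bv)$ shows that
\begin{equation}
\label{eqn:lev}
\bx_{*t}^\top\{\bLa_*+\bG_*(t-1)\}^{-1}\bx_{*t}\le h_t .
\end{equation}
Since $\ell_t=\sum_{s\le t}\log(1+h_s)$, both $B_t$ and $\ell_{*t}$ lie in $[0,\ell_t]$.

For $m\ge1$, put
\[
T(m)=\{t:\ell_t\le2p_\omega m\},\qquad \Psi(m)=m^{-1}+E\{\ep_1^2\min(1,\ep_1^2/m)\}.
\]
Under (B1), $\Psi(m)\to0$.
Under (B3), $\sum_{r\ge0}\Psi(2^r)<\infty$, because $\sum_{r\ge0}\min(1,x/2^r)\le3+\log_2(1+x)$.
In the lemmas, $\delta\in(0,1)$ is fixed, and $C$ depends only on $\delta$, $p_\omega$ and the error distribution.

\begin{lem}
\label{lem:rec}
For every $\bbe$, outside an event of probability at most $C\Psi(m)$, we have $\Vert\bxi\Vert^2\le\delta m$ and
\[
R_t\le\sigma^2B_t-L_t+\delta m\qquad\text{for all } t\in T(m).
\]
\end{lem}

\begin{proof}
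Use the filtration generated by $(\zeta,\bxi,\ep_1,\dots,\ep_t)$.
The indicator $\chi_t$ of $t\in T(m)$ is predictable and nonincreasing.
The weights $\chi_tw_th_t$ lie in $[0,1]$ and have sum at most $2p_\omega m$.
Write $\ep_t^2=Y_t+Y_t'$ with $Y_t=\ep_t^2 1\{\ep_t^2\le m\}$.
By (\ref{eqn:rec}), it suffices to bound each of
\[
\Vert\bxi\Vert^2,\qquad
\sup_t\sum_{s\le t}\chi_sw_sh_s(Y_s-EY_s),\qquad
\sum_s\chi_sw_sh_sY_s',\qquad
2\sup_t\sum_{s\le t}\chi_sw_sa_s\ep_s
\]
by $\delta m/4$.
By Markov's and Doob's inequalities, the first three bounds fail with probabilities at most $C/m$, $CE(Y_1^2)/m$ and $CE(Y_1')$.

For the fourth, note that $w_ta_t^2\le R_{t-1}$, so every term of (\ref{eqn:rec}) is integrable by induction.
Taking expectations in the stopped form of (\ref{eqn:rec}) and using $R_t\ge0$, we get $E\sum_s\chi_sw_sa_s^2\le p_*+2p_\omega\sigma^2m$.
The last martingale thus has second moments at most $Cm$, and Doob's inequality gives a failure probability of at most $C/m$.
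\end{proof}

\begin{lem}
\label{lem:vT}
Suppose that $\Ic<\infty$, and let $\bbe$ be standard normal and independent of $(\zeta,\bxi,\ep_1,\ep_2,\dots)$.
Outside an event of joint probability at most $C/m$,
\[
L_t\ge(B_t-\ell_t+\ell_{*t})/\Ic-\delta m\qquad\text{for all } t\in T(m).
\]
\end{lem}

\begin{proof}
[Step 1: a tilted posterior].
Treat $\tilde\bbe=\bbe+\bLa_*^{-1/2}\bxi_*$ as an additional observation, and let $\Dc_t$ be the $\sigma$-field of the data $(\zeta,\tilde\bbe,y_1,\dots,y_t)$.
Padding $\tilde\bbe$ with zeros, we have
\[
a_t=\bx_t^\top\{\bLa+\bG(t-1)\}^{-1}\Bigl(\bLa\tilde\bbe+\sum_{s<t}\bx_sy_s\Bigr)-\bx_{*t}^\top\bbe .
\]
Hence $\nabla a_t=-\bx_{*t}$, where $\nabla$ is the gradient in $\bbe$ with the data held fixed.
The conditional density of $\bbe$ given $\Dc_t$ is proportional to
\[
q_t(\bbe)=\exp\bigl(-\Vert\bbe\Vert^2/2-\Vert\tilde\bbe-\bbe\Vert_{\bLa_*}^2/2\bigr)\prod_{s\le t}f(y_s-\bx_{*s}^\top\bbe).
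\]

Let $\theta>0$, and put $J=\Ic+4\theta$, $\mu=\theta/J<1/4$ and $\nu=\theta/J^2$.
Starting from $\bK_0=\bLa_*$, define
\[
k_t=\bx_{*t}^\top\bK_{t-1}^{-1}\bx_{*t},\qquad g_t=\frac{k_t}{1+k_t},\qquad
\bK_t=(1+\mu g_t)(\bK_{t-1}+\bx_{*t}\bx_{*t}^\top).
\]
Then $\bK_t\succeq\bLa_*+\bG_*(t)$, so $k_t\le h_t$ by (\ref{eqn:lev}).
Put
\[
u_t=\Bigl(\frac{1+k_t}{1+h_t}\Bigr)^{1/2}\in(0,1],\qquad \rho_t=(2u_t-1)g_t,\qquad
Z_t=e^{-\theta L_t}\prod_{s\le t}(1+\mu\rho_s).
\]
Note that $|\rho_t|\le g_t$, and that $\bK_t$ and $\rho_t$ are $\Dc_{t-1}$-measurable.
The score $\bs_t=\nabla\log(q_tZ_t)$ satisfies
\[
\bs_0=-\bbe+\bLa_*^{1/2}\bxi_*,\qquad \bs_t=\bs_{t-1}+\{2\theta w_ta_t+\psi(\ep_t)\}\bx_{*t}.
\]
We claim that
\[
V_t=E\bigl[Z_t\bigl(1+\nu\Vert\bs_t\Vert^2_{\bK_t^{-1}}\bigr)\bigm|\Dc_t\bigr]
\]
is a supermartingale.
Since $\bLa_*\succeq\bI$, we have $EV_0\le1+2p_*\nu$.

\medskip
[Step 2: proof of the claim].
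Suppose that $EV_{t-1}<\infty$.
Write $\bx=\bx_{*t}$, $\bK=\bK_{t-1}$ and $\bs=\bs_{t-1}$, and drop the index $t$ from $a,w,k,g,u,\rho$.
Define
\[
\langle\,\cdot\,\rangle=E\bigl[Z_{t-1}e^{-\theta wa^2}(\,\cdot\,)\bigm|\Dc_{t-1}\bigr],\qquad
\bs'=\bs+2\theta wa\bx,\qquad c=\bx^\top\bK^{-1}\bs' .
\]
The quantities $\langle a^2\rangle$, $\langle\Vert\bs\Vert^2\rangle$ and $\langle c^2\rangle$ are finite almost surely.

For fixed data, $F(\bbe)=q_{t-1}Z_{t-1}e^{-\theta wa^2}$ is a Gaussian function of $\bbe$ times finitely many factors $f(y_s-\bx_{*s}^\top\bbe)$.
The density $f$ is absolutely continuous and bounded, since $\int|f'|\le\Ic^{1/2}$.
So $F$ is absolutely continuous on lines, and $F$ and $\nabla F$ are integrable against polynomials.
Also $\nabla F=F\bs'$ almost everywhere, because $f'=0$ almost everywhere on $\{f=0\}$.
Integration by parts in the direction $\bK^{-1}\bx$ therefore gives
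\begin{equation}
\label{eqn:ibp}
\langle ac\rangle=k\langle1\rangle .
\end{equation}

Let $\bK'=\bK+\bx\bx^\top$.
We have $\bs_t=\bs'+\psi(\ep_t)\bx$, where $\psi(\ep_t)$ has mean $0$ and variance $\Ic$ and is independent of $(\bbe,\Dc_{t-1})$.
Thus
\[
\langle\Vert\bs_t\Vert^2_{\bK'^{-1}}\rangle
=\langle\Vert\bs'\Vert^2_{\bK^{-1}}\rangle-\frac{\langle c^2\rangle}{1+k}+\Ic g\langle1\rangle .
\]
Moreover, $\Vert\bs'\Vert^2_{\bK^{-1}}=\Vert\bs\Vert^2_{\bK^{-1}}+4\theta wac-4\theta^2w^2a^2k$.
By (\ref{eqn:ibp}) and $wk\le g$,
\[
\langle\Vert\bs_t\Vert^2_{\bK'^{-1}}\rangle
\le\langle\Vert\bs\Vert^2_{\bK^{-1}}\rangle-\frac{\langle c^2\rangle}{1+k}+Jg\langle1\rangle .
\]
Since $(1+\mu\rho)\bK_t^{-1}\preceq\bK'^{-1}$ and $\nu J=\mu$, it follows that
\[
E(V_t\mid\Dc_{t-1})\le\{1+\mu(\rho+g)\}\langle1\rangle+\nu\langle\Vert\bs\Vert^2_{\bK^{-1}}\rangle-\frac{\nu\langle c^2\rangle}{1+k}.
\]
On the other hand,
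\[
V_{t-1}=\bigl\langle e^{\theta wa^2}\bigl(1+\nu\Vert\bs\Vert^2_{\bK^{-1}}\bigr)\bigr\rangle
\ge\langle1\rangle+\theta w\langle a^2\rangle+\nu\langle\Vert\bs\Vert^2_{\bK^{-1}}\rangle .
\]
Because $\theta\nu=\mu^2$ and $w=u^2/(1+k)$, we have $\theta wa^2+\nu c^2/(1+k)\ge2\mu u\,ac/(1+k)$.
Using (\ref{eqn:ibp}) once more,
\[
V_{t-1}-E(V_t\mid\Dc_{t-1})\ge\mu(2ug-\rho-g)\langle1\rangle=0,
\]
which proves the claim.

\medskip
[Step 3: a bound uniform in $t$].
For an integer $l$ with $0\le l\le2p_\omega m$, let $\tau_l$ be the first $t\ge0$ with $\sum_{s\le t}g_s\ge l$.
This is a stopping time for $(\Dc_t)$, so
\[
E(Z_{\tau_l};\tau_l<\infty)\le E(V_{\tau_l};\tau_l<\infty)\le1+2p_*\nu .
\]
Outside an event of probability at most $(2p_\omega m+1)(1+2p_*\nu)/m^2$, we thus have $Z_{\tau_l}\le m^2$ for every $l$ with $\tau_l<\infty$.
Now let $t\in T(m)$.
Then $\sum_{s\le t}g_s\le B_t\le2p_\omega m$.
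If $l$ is the integer part of this sum, then $\tau_l\le t$ and $Z_t\le e^\mu Z_{\tau_l}\le em^2$.
As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\rho_s^2\le g_s$, we obtain
\begin{equation}
\label{eqn:L}
\theta L_t\ge\mu\sum_{s\le t}\rho_s-\mu^2\ell_t-\log(em^2).
\end{equation}

A direct calculation gives
\[
\rho_s-w_sh_s-\log\frac{1+k_s}{1+h_s}=2(u_s-1-\log u_s)+\frac{(1-u_s)^2}{1+k_s}\ge0 .
\]
Taking determinants in the recursion for $\bK_t$ gives
\[
\sum_{s\le t}\log(1+k_s)=\log\frac{|\bK_t|}{|\bLa_*|}-p_*\sum_{s\le t}\log(1+\mu g_s)\ge\ell_{*t}-p_*\mu\ell_t .
\]
Inserting these two inequalities into (\ref{eqn:L}), we find
\[
L_t\ge\frac{B_t-\ell_t+\ell_{*t}-(p_*+1)\mu\ell_t}{\Ic+4\theta}-\frac{\log(em^2)}{\theta}.
\]
Here $|B_t-\ell_t+\ell_{*t}|\le\ell_t\le2p_\omega m$.
So we can fix $\theta$, depending only on $\delta$, $p_\omega$ and $\Ic$, such that the first term is at least $(B_t-\ell_t+\ell_{*t})/\Ic-\delta m/2$.
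Then $\log(em^2)/\theta\le\delta m/2$ for all $m$ above some $m_0$.
For $m\le m_0$ the lemma is trivial with $C\ge m_0$.
\end{proof}

\subsection{Derivation of Proposition \ref{prp:Q}}
\label{subsec:Q}

Let $1/\delta\ge2$ be an integer, and let $m$ be a power of two.
Consider all diagonal matrices $\bLa$ with entries in the grid $\{e^{l\delta m}:l=0,\dots,1/\delta\}$.
Their number does not depend on $m$.
Let $\mathcal{E}_m$ and $\mathcal{E}_m'$ be the unions, over these matrices, of the exceptional events in Lemmas \ref{lem:rec} and \ref{lem:vT}.
If $\Ic=\infty$, let $\mathcal{E}_m'$ be empty.

The joint probabilities of the events $\mathcal{E}'_{2^r}$ are summable.
By Tonelli's theorem, $\sum_rP_{\bbe}(\mathcal{E}_{2^r}')<\infty$ for all $\bbe$ outside a Lebesgue null set.
Let $\Nc$ be the union of these null sets over $\delta$ and $j$.
For $\bbe\notin\Nc$, the probabilities $P_{\bbe}(\mathcal{E}_{2^r}\cup\mathcal{E}'_{2^r})$ tend to $0$, and under (B3) they are summable.

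Outside $\mathcal{E}_m\cup\mathcal{E}_m'$, for all $\bLa$ in the grid and $t\in T(m)$,
\begin{equation}
\label{eqn:R}
R_t\le(\sigma^2-1/\Ic)B_t+(\ell_t-\ell_{*t})/\Ic+2\delta m
\le\sigma^2(\ell_t-\ell_{*t}+\kappa\ell_{*t})+2\delta m .
\end{equation}
The second inequality uses $\sigma^2\ge1/\Ic$ and $B_t\le\ell_t$.

Given $n$, let $m$ be the least power of two that is at least $(\alpha+1)\log n$.
By (B2), almost surely $p_\omega/\delta\le\lmin\le\lmax\le e^m$ for all large $n$.
Since $\lmin\le d_i\le\lmax$, we can then take the $i$th entry of $\bLa$ to be the largest grid point not exceeding $\delta d_i/p_\omega$.
The matrix $\mathrm{diag}(d_i^{1/2})\,\bG_j^{-1}\,\mathrm{diag}(d_i^{1/2})$ is positive definite with trace $p_j$.
Hence $\mathrm{diag}(d_i)\preceq p_\omega\bG_j$, and $\bLa\preceq\delta\bG_j$.

It follows that $\ell_n$ differs from $\Gamma_j+\Gamma_j^*$, and $\ell_{*n}$ differs from $\Gamma_j^*$, by at most $p_\omega\{\delta m+\log(2p_\omega/\delta)\}$.
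Also $\ell_n\le p_\omega\log(1+e^m)\le2p_\omega m$, so $n\in T(m)$.
Finally, $\bG_j^{-1}\preceq(1+\delta)(\bLa+\bG_j)^{-1}$ gives
\[
Q_j^{1/2}=\Vert\bS_n-\bLa^{1/2}\bxi\Vert_{\bG_j^{-1}}\le(1+\delta)^{1/2}\bigl(R_n^{1/2}+\Vert\bxi\Vert\bigr).
\]
Together with (\ref{eqn:R}) and $\Vert\bxi\Vert^2\le\delta m$, this shows that, outside $\mathcal{E}_m\cup\mathcal{E}_m'$,
\[
Q_j/\sigma^2\le\Gamma_j+\kappa\Gamma_j^*+C_1\{\delta^{1/2}m+\log(2p_\omega/\delta)\},
\]
where $C_1$ depends only on $p_\omega$ and $\sigma^2$.
Since $m\le2(\alpha+1)\log n$ and $\delta$ is arbitrarily small, (\ref{eqn:Q}) follows.
Under (B3), the Borel--Cantelli lemma gives the almost sure version.

If we use only $L_t\ge0$ instead of Lemma \ref{lem:vT}, the final bound in (\ref{eqn:R}) holds outside $\mathcal{E}_m$ with $1$ in place of $\kappa$.
This proves the statement for every $\bbe$. \hfill$\Box$

\subsection{Derivation of Proposition \ref{prp:exp}}
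\label{subsec:exp}

Let $\hat\bbe_j$ be the least squares estimator in model $j$. Then
\begin{equation}
\label{eqn:A}
\by^\top\bA_j\by=\RSS_j+\hat\bbe_j^\top(\bG_j^{-1}+\bW_j)^{-1}\hat\bbe_j .
\end{equation}

[Case of $j\in\Jc_+$].
Here $\RSS_j=\Vert\bep\Vert^2-Q_j$, so $\hat\sigma_j^2\to\sigma^2$.
The squared error of $\hat\bbe_j$ is at most $Q_j/\lmin\to0$.
Thus $\by^\top\bA_j\by/\hat\sigma_j^2=n+O(1)$.
We also have $\log|\bW_j\bG_j+\bI|=\log|\bG_j|+O(1)$ and
\[
(n-p_j)\log(2\pi\tilde\sigma_j^2)=n\log(2\pi\hat\sigma_j^2)+O(1),\qquad \frac{(n-p_j)^2}{n-p_j-2}=n+O(1).
\]
For each criterion, therefore, $\IC(j)-\IC(j_*)=n\log(\RSS_j/\RSS_*)+\mathrm{pen}(j)+O(1)$.
Expanding the logarithm gives (\ref{eqn:exp}).

\medskip
[Case of $j\in\Jc_-$].
Since $j$ omits a true variable, $\Vert(\bI-\bH_j)\bX_*\bbe\Vert^2\ge\lmin\min_i\beta_i^2$.
Moreover,
\[
(\RSS_j-\RSS_\omega)^{1/2}\ge\Vert(\bI-\bH_j)\bX_*\bbe\Vert-Q_\omega^{1/2},\qquad \RSS_*-\RSS_\omega\le Q_\omega .
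\]
So eventually $\RSS_j-\RSS_*\ge c_1\lmin$ for some $c_1>0$.
The log-determinants in $\IC(j)$ are nonnegative, and $\by^\top\bA_j\by/\hat\sigma_j^2\ge n$ by (\ref{eqn:A}).
With the expansions above for $j_*$, we get, for some $c_2>0$,
\[
\IC(j)-\IC(j_*)\ge(n-p_\omega)\log\frac{\RSS_j}{\RSS_*}-O(\log n)\ge c_2\min(n,\lmin)-O(\log n),
\]
which tends to infinity. \hfill$\Box$

\medskip
We now justify Remark \ref{rem:EB}, with $\bbe$ fixed.
The argument above needs only that $\bW_j\succeq0$ for $j\in\Jc_-$, and that the eigenvalues of $\bW_j$ stay in a compact subset of $(0,\infty)$ for $j\in\Jc_+$.
By (\ref{eqn:A}), $\hat\tau_j$ minimizes
\[
\Phi(\tau)=\log|\tau\bG_j+\bI|+\hat\bbe_j^\top(\bG_j^{-1}+\tau\bI)^{-1}\hat\bbe_j/\hat\sigma_j^2 .
\]
For $j\in\Jc_+$, we have $\Phi(1)=\log|\bG_j|+O(1)$ and $\Vert\hat\bbe_j\Vert\to\Vert\bbe\Vert>0$.
Hence there is $c_3>0$ such that eventually $\Phi(\tau)\ge c_3\lmin$ for $\tau\le1/\lmin$, and $\Phi(\tau)\ge\log|\bG_j|+p_j\log\tau+c_3/\tau$ for $\tau>1/\lmin$.
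The inequality $\Phi(\hat\tau_j)\le\Phi(1)$ thus confines $\hat\tau_j$ to a compact subset of $(0,\infty)$.

\section{Proof of Theorem \ref{thm:suff}}
\label{sec:suff}

Let $\bbe\notin\Nc$ satisfy (B2).
Under (B3), the remainder in (\ref{eqn:Q}) is $o(\log n)$ almost surely.
Without (B3), every subsequence has a further subsequence along which this is true.
It therefore suffices to show that $\jh_n=j_*$ eventually, almost surely, along any such sequence.

Let $j\in\Jc_+$ with $b=p_j-p_*\ge1$, and let $\bD_j$ be the Schur complement of $\bG_*$ in $\bG_j$.
Then $|\bD_j|=|\bG_j|/|\bG_*|$, and $d_i=1/(\bD_j^{-1})_{ii}$ for $i\in j\setminus j_*$.
For such $i$, the ratio $|\bD_j|/d_i$ is a principal minor of $\bD_j$ of order $b-1$, so it is at most $\lmax^{b-1}$.
Since every $d_i\ge\lmin$,
\begin{equation}
\label{eqn:Gam}
\Gamma_j^*\le p_*\log\frac{\lmax}{\lmin},\qquad
\Gamma_j\le(b-1)\log\frac{\lmax}{\lmin},\qquad
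\Gamma_j\le\log|\bD_j|-b\log\lmin .
\end{equation}
Taking $j=\omega$ shows that $Q_\omega=O(\log n)$.
By (B2) and the law of large numbers, Proposition \ref{prp:exp} applies.

\medskip
[Case of $j\in\Jc_-$].
Proposition \ref{prp:exp} gives $\IC(j)-\IC(j_*)\to\infty$.

\medskip
[Case of $j\in\Jc_+\setminus\{j_*\}$].
We combine (\ref{eqn:Q}), (\ref{eqn:exp}) and $Q_*\ge0$.
For class I, $\mathrm{pen}(j)=\log|\bD_j|$, and the first and third bounds in (\ref{eqn:Gam}) give
\[
\liminf\frac{\IC(j)-\IC(j_*)}{\log n}\ge b\gamma-\kappa p_*(\alpha-\gamma).
\]
This is positive by (\ref{eqn:C1}).
For class II, the first and second bounds give
\[
\liminf\frac{\IC(j)-\IC(j_*)}{\log n}\ge b-(\kappa p_*+b-1)(\alpha-\gamma).
\]
This is positive by (\ref{eqn:C2}).

\medskip
There are finitely many models, so $j_*$ is eventually the unique minimizer.
The last assertion of the theorem follows in the same way from the version of Proposition \ref{prp:Q} with $1$ in place of $\kappa$. \hfill$\Box$

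\section{Proof of Theorem \ref{thm:nec}}
\label{sec:nec}

The construction adapts the counterexample in \citet{LW82}, in which the next value of a regressor is its running mean plus a multiple of the mean error.
The mean error cannot be observed when $\bbe$ is unknown.
We replace it by a one-step correction to least squares, computed from the residuals.

For class I, let $b=1$.
For class II, take a $b$ that violates (\ref{eqn:C2}).
In both cases $\kappa p_*+b-1>0$.
Fix $j\in\Jc_+$ with $p_j=p_*+b$.
Write $p=p_\omega$, label the variables so that $p\in j\setminus j_*$, and put $j'=j\setminus\{p\}$.

\medskip
[Step 1: the form of the design].
Observations come in rounds $k=1,2,\dots$, each of size $p$.
Put $A_k=k^\alpha$ and $s_k=(A_k-A_{k-1})^{1/2}$.
With $\be_i$ the coordinate vectors, round $k$ uses
\[
\bx_{k,i}=s_k(\be_i+z_{k,i}\be_p)\quad(i<p),\qquad \bx_{k,p}=u_k\be_p .
\]
Here $|z_{k,i}|\le1$, and $z_{k,i}=0$ for $i\notin j'$.
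Whatever the $z_{k,i}$ are, we have $y_{k,i}=s_k\beta_i+\ep_{k,i}$ for $i<p$, where $\beta_i=0$ for $i\notin j_*$.

Fix a strictly increasing positive sequence $\gamma_r\uparrow\gamma$.
We shall choose integers $0=N_0<N_1<\cdots$, and we set $u_k^2=k^{\gamma_r-1}$ for $N_{r-1}<k\le N_r$.
Then $\sum_{l\le k}u_l^2=k^{\gamma+o(1)}$, however the $N_r$ are chosen.
Put
\[
\bar z_{k,i}=\frac1{A_k}\sum_{l\le k}s_l^2z_{l,i},\qquad
D_k=\sum_{i\in j'}\sum_{l\le k}s_l^2(z_{l,i}-\bar z_{k,i})^2+\sum_{l\le k}u_l^2 .
\]
After $k$ rounds,
\[
\bv^\top\bG_\omega\bv=A_k\sum_{i<p}(v_i+\bar z_{k,i}v_p)^2+D_kv_p^2 .
\]
Hence $\lmin\ge\min(A_k,D_k)/(2p)$.
The trace gives $\lmax=O(k^\alpha)$.
So (B2) holds on every sample path, and the regressors are bounded if $\alpha\le1$.

\medskip
[Step 2: the feedback in stage $r$].
Suppose that the rule has been defined up to round $N_{r-1}$.
If $\kappa=0$, put $\kappa'=0$; otherwise take $\kappa'\in(0,\kappa)$ close to $\kappa$.
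Since $\gamma_r<\gamma$, we can arrange that
\begin{equation}
\label{eqn:gap}
\kappa'p_*(\alpha-\gamma_r)>\gamma_r\quad\text{(class I)},\qquad
(\kappa'p_*+b-1)(\alpha-\gamma_r)>b\quad\text{(class II)}.
\end{equation}

Fix $i\in j'$ and drop it from the notation.
Let $\hat\beta_k=A_k^{-1}\sum_{l\le k}s_ly_l$.
For a function $\eta$ of the error, write $\bar\eta_k=A_k^{-1}\sum_{l\le k}s_l\eta(\ep_l)$.
In particular, $\bar\ep_k=\hat\beta_k-\beta_i$.
We define an observable statistic $\Delta_k$ and a function $\eta$ as follows.

If $i\notin j_*$, put $\Delta_k=\hat\beta_k=\bar\ep_k$ and $\eta(\ep)=\ep$.
If $i\in j_*$ and $\kappa=0$, put $\Delta_k=0$ and $\eta=0$.
If $i\in j_*$ and $\kappa>0$, rescale and center a suitable function in (\ref{eqn:fisher}).
This yields a bounded $\varphi$, with bounded and uniformly continuous derivative, such that
\[
E\varphi(\ep)=0,\qquad E\varphi'(\ep)=1,\qquad E\varphi(\ep)^2\le(1-\kappa')\sigma^2 .
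\]
Let $\eta=c_0\{\ep-\varphi(\ep)\}$ be the $L^2$ projection of $\ep$ on the multiples of $\ep-\varphi(\ep)$, and put
\[
\Delta_k=-\frac{c_0}{A_k}\sum_{l\le k}s_l\,\varphi(y_l-s_l\hat\beta_k).
\]
By the projection property, $E\eta^2=\sigma^2-E(\ep-\eta)^2\ge\sigma^2-E\varphi^2\ge\kappa'\sigma^2$.

In all cases $E\eta=0$ and $E(\eta\ep)=E\eta^2$, and $\Delta_k$ is a function of the errors that does not involve $\bbe$.
Restoring the index $i$, we have
\[
\Sigma:=\sum_{i\in j'}E\eta_i^2\ge(\kappa'p_*+b-1)\sigma^2>0 .
\]

For a large trial value $N$ of $N_r$, put
\[
M=\lceil N^{\gamma_r/\alpha}\rceil,\qquad L=\log(A_N/A_M)\sim(\alpha-\gamma_r)\log N,\qquad c=A_M^{1/2}L^{-1/4}.
\]
For each $i\in j'$, set $z_k=0$ for $N_{r-1}<k\le M$.
For $M\le k<N$, let $z_{k+1}$ be $\bar z_k-c\Delta_k$, truncated to $[-1,1]$.
In Steps 3 and 4, $r$ is fixed and $N\to\infty$.
Every remainder there is bounded by a variable that does not involve $\bbe$.

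\medskip
[Step 3: limits of the feedback statistics].
Put $v_k=s_{k+1}^2A_k/A_{k+1}$, and let $\sum_k$ denote the sum over $M\le k<N$.
Since $v_k/A_k\sim\alpha/k$, we have $\sum_kv_k/A_k\sim L$.
For centered, square integrable functions $\eta$ and $\vartheta$ of the error,
\begin{equation}
\label{eqn:lln}
L^{-1}\sum_kv_k\bar\eta_k\bar\vartheta_k\to E(\eta\vartheta)\quad\text{in probability}.
\end{equation}
Indeed, the mean of the left side has this limit.
If the functions are bounded and $k\le l$, then
\[
\mathrm{Cov}(\bar\eta_k\bar\vartheta_k,\bar\eta_l\bar\vartheta_l)=(A_k/A_l)^2\,\mathrm{Var}(\bar\eta_k\bar\vartheta_k)=O(A_l^{-2}).
\]
As $\sum_{k\le l}v_k\le A_{l+1}$, the variance of the left side is $O(1/L)$.
The general case follows by approximation in $L^2$, since $E|\bar\eta_k\bar\vartheta_k|\le(E\eta^2E\vartheta^2)^{1/2}/A_k$.

When $i\in j_*$ and $\kappa>0$, the residuals are $\ep_l-s_l\bar\ep_k$, and so
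\[
\Delta_k=\bar\eta_k+c_0\delta_k\bar\ep_k,\qquad
\delta_k=\frac1{A_k}\sum_{l\le k}s_l^2\int_0^1\varphi'(\ep_l-xs_l\bar\ep_k)\,dx-1 .
\]
The $\delta_k$ are uniformly bounded, and they tend to $0$ almost surely.
To see the latter, put $a=\max(\alpha-1,0)/2$, so that $\max_{l\le k}s_l=O(k^a)$.
The series $\sum_{l\ge1}(s_l^2/A_l)^2$ and $\sum_{l\ge1}s_l^2/l^{2(\alpha-a)}$ converge.
By Kolmogorov's strong law, $A_k^{-1}\sum_{l\le k}s_l^2\varphi'(\ep_l)\to1$ and $k^a\bar\ep_k\to0$ almost surely.
Uniform continuity of $\varphi'$ then gives $\delta_k\to0$.

In the other cases $\Delta_k=\bar\eta_k$ exactly.
Thus always $\sum_kv_k(\Delta_k-\bar\eta_k)^2=o_p(L)$, and (\ref{eqn:lln}) with the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eqn:lim}
\sum_kv_k\Delta_k^2=L\{E\eta^2+o_p(1)\},\qquad \sum_kv_k\Delta_k\bar\ep_k=L\{E\eta^2+o_p(1)\}.
\end{equation}

Next we show that the truncation is inactive with probability tending to one.
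We have $|\Delta_k|\le|\bar\eta_k|+C|\bar\ep_k|$, so $E\Delta_k^2=O(1/A_k)$.
The H\'ajek--R\'enyi inequality gives $P(\sup_{k\ge M}|\bar\eta_k|>x)\le2E\eta^2/(x^2A_M)$, and likewise for $\bar\ep_k$.
Hence $c\sup_{k\ge M}|\Delta_k|=O_p(L^{-1/4})$.
Until the first truncation, $\bar z_{k+1}-\bar z_k=-c\Delta_ks_{k+1}^2/A_{k+1}$, and
\[
E\sum_kc|\Delta_k|\frac{s_{k+1}^2}{A_{k+1}}\le Cc\sum_{k\ge M}k^{-1-\alpha/2}=O(L^{-1/4}).
\]
Since also $|\bar z_M|\le A_{N_{r-1}}/A_M\to0$, the assertion follows.

\medskip
[Step 4: the gain from the redundant variable].
Let $n=pN$.
The residual of column $p$ on the columns in $j'$ has squared length $D_N$, and its inner product with $\bep$ is
\[
U_N=\sum_{i\in j'}\sum_{l\le N}s_l(z_{l,i}-\bar z_{N,i})\ep_{l,i}+\sum_{l\le N}u_l\ep_{l,p}.
\]
The columns $i<p$ are orthogonal to each other and to this residual, and each contributes $A_N\bar\ep_{N,i}^{\,2}=O_p(1)$ to the quadratic forms.
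Therefore $Q_j-Q_*$ and $Q_\omega$ are both equal to $U_N^2/D_N+O_p(1)$.

For each $i\in j'$, passing from $k$ to $k+1$ rounds adds $v_k(z_{k+1}-\bar z_k)^2$ to $D$ and $v_k(z_{k+1}-\bar z_k)(\ep_{k+1}/s_{k+1}-\bar\ep_k)$ to $U$.
The first $M$ rounds contribute at most $A_{N_{r-1}}$ to $D$, and they contribute $\sum_{l\le N_{r-1}}s_lz_l(\ep_l-s_l\bar\ep_M)=O_p(1)$ to $U$.
Also $\sum_{l\le N}u_l^2$ is of the exact order $N^{\gamma_r}\sim A_M$.
When the truncation is inactive, we thus have
\begin{align*}
D_N&=c^2\sum_{i\in j'}\sum_kv_k\Delta_{k,i}^2+O(A_M),\\
U_N&=c\sum_{i\in j'}\sum_kv_k\Delta_{k,i}\Bigl(\bar\ep_{k,i}-\frac{\ep_{k+1,i}}{s_{k+1}}\Bigr)+O_p(A_M^{1/2}).
\end{align*}
The sum $\sum_kv_k\Delta_{k,i}\ep_{k+1,i}/s_{k+1}$ has martingale difference terms and variance $O(L)$.
Moreover, $c^2L=A_ML^{1/2}$ and $cL=A_M^{1/2}L^{3/4}$.
By (\ref{eqn:lim}),
\[
D_N=c^2L\{\Sigma+o_p(1)\},\qquad U_N=cL\{\Sigma+o_p(1)\}.
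\]
Consequently,
\begin{equation}
\label{eqn:gain}
\frac{U_N^2}{D_N}=\{\Sigma(\alpha-\gamma_r)+o_p(1)\}\log n,\qquad \log D_N=\{\gamma_r+o_p(1)\}\log n .
\end{equation}

\medskip
[Step 5: conclusion].
For class I, we have $j'=j_*$ and $\mathrm{pen}(j)=\log D_N$.
For class II, $\mathrm{pen}(j)=b\log n$.
Take any coefficient vectors $\bbe_N$ with $\Vert\bbe_N\Vert\le r$.
Every subsequence of $N$ has a further subsequence along which the remainders above converge almost surely, and Proposition \ref{prp:exp} applies along it.
By (\ref{eqn:exp}), (\ref{eqn:gap}), (\ref{eqn:gain}) and the lower bound on $\Sigma$, the ratio $\{\IC(j)-\IC(j_*)\}/\log n$ converges in probability to a negative constant.
As the $\bbe_N$ were arbitrary,
\[
\sup_{\Vert\bbe\Vert\le r}P_{\bbe}\{\IC(j)\ge\IC(j_*)\}\to0\qquad(N\to\infty).
\]
Choose $N_r$ so large that this supremum is at most $2^{-r}$ for every criterion of the class, and put $n_r=pN_r$.
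This completes the inductive definition of the rule, which does not involve $\bbe$.
Later stages do not affect the first $n_r$ observations, so the theorem follows. \hfill$\Box$

\end{document}
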